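\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Uniqueness of Nonlinear Blind Source Separation\\ with Singular Velocity Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonlinear blind source separation can be posed as the search for coordinates that factorize the joint distribution of a system's state $x$ and velocity $\dot x$. Earlier methods for this criterion require a positive definite local velocity covariance $C(x)$. This paper proves uniqueness theorems in which $C(x)$ may have any rank, including variable rank and rank zero. The data are assumed to be stationary, with a smooth positive state density and a smooth local velocity mean and covariance. Almost every trajectory of the mean velocity must exist for all time, and no nonconstant function of the state may be a pure tone. On a simply connected state space, the irreducible subsystems are then determined up to isomorphism, and the separation is unique if and only if no two of them are isomorphic linear Gaussian systems. On any connected state space, the separation is unique if $C$ has rank at most one at a single point. This includes deterministic, weakly mixing flows with a smooth positive invariant density. The same statements hold when only the state density and the first two local velocity moments are required to separate. An example on a six-dimensional torus shows that, if simple connectivity is just omitted, even the number of subsystems can be ambiguous.
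\end{abstract}

\section{Introduction}

A set of sensors usually responds to several physical processes at once. If those processes are statistically independent, one may hope to untangle them without knowing how the sensors work. This is the problem of blind source separation (BSS). Its solution is meaningful only if the data determine it: two observers of the same system should find the same subsystems. For linear mixtures, this is true apart from a Gaussian ambiguity \cite{Comon,Gutch}. The present paper studies the question for nonlinear mixtures of sources that may be partly or entirely deterministic.

Let $x(t)$ be a time series of $N$ measurements that are invertibly related to the state of a system. We seek a smooth change of coordinates
\begin{equation}
s(x)=\bigl(s_{(1)}(x),\ldots,s_{(r)}(x)\bigr),
\end{equation}
whose possibly multidimensional parts describe independent subsystems. Independence of the states $s_{(a)}$ is too weak to determine these coordinates \cite{HP}. Following Levin \cite{Levin08,Levin16}, we require the distribution of states and velocities to factorize:
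\begin{equation}\label{fact}
\rho_S(ds,d\dot s)=\prod_{a}\rho_a\bigl(ds_{(a)},d\dot s_{(a)}\bigr).
\end{equation}
We write measures because these distributions need not have densities.

The main result of \cite{Levin16}, developed further in \cite{Levin17}, is that a finite set of mappings must contain a solution of (\ref{fact}), if there is one. Two conditions are needed. The local velocity covariance $C(x)$ must be positive definite, so that velocities can be whitened. A matrix $D(x)$ of fourth-order correlations of the whitened velocity must then have distinct eigenvalues. The methods of \cite{Levin08,Levin10} also invert $C$. In \cite{Levin08}, $C^{-1}$ serves as a Riemannian metric, and a rotational ambiguity is found when that metric has a flat factor.

Positive definiteness fails for many physical systems. Suppose that a sensor responds to both the position and the velocity of an oscillator. Both quantities then belong to the state, and the rate of change of the first is determined by the second. Hence $C$ is singular everywhere. For a deterministic source, $C$ vanishes.

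This paper removes both conditions. Their place is taken by a weak form of mixing and a mild assumption on the mean flow. On simply connected state spaces, we obtain a necessary and sufficient condition for uniqueness. We also obtain sufficient conditions on arbitrary state spaces, one of which contains the uniqueness conclusion of \cite{Levin16} as a special case. Whenever the separation defined by the first two velocity moments is unique, it supplies a finite set of candidate mappings, with no use of fourth-order correlations. These are identifiability results. We do not give a numerical procedure for computing the candidates.

These results should be compared with other uses of temporal structure. The theorems of Hyv\"arinen and Morioka \cite{HM} and of Schell and Oberhauser \cite{SO} concern scalar sources whose values at two times have a suitably nondegenerate joint density. Wang \emph{et al.} \cite{Wang} identify latent stochastic differential equations from two regimes with diagonal, positive definite diffusion matrices. Those theorems apply to signals that need not be differentiable, so ours do not contain them. On the other hand, they exclude deterministic sources and do not treat irreducible subsystems of unknown dimensions. The closest geometric results are the unique decomposition theorems for complete Riemannian manifolds \cite{EH} and for geodesic metric spaces of finite affine rank \cite{FL}. A singular $C$ need not define a finite distance, and it defines no useful one when $C=0$. In ergodic theory, uniqueness of product decompositions has been proved for special classes of flows \cite{Kulaga}.

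Section II states and proves the theorems. Section III applies them to partly and wholly deterministic sources and shows what can happen when their hypotheses fail. Section IV comments on their scope.

\section{Method}

The proof compares two separations of the same data. First, we show that a smooth quantity cannot depend on the state of a mixing subsystem if it is transported by the dynamics of another subsystem and is insensitive to the first one's noise. This principle allows information to pass into directions in which the velocity does not fluctuate. Next, we show that any disagreement of the two separations in the fluctuating directions produces a finite-dimensional family of commuting vector fields. Those fields either translate a linear Gaussian subsystem or give rise to a symmetry that advances an angle. If there is no such symmetry, the two separations have a common refinement outside the Gaussian subsystem.

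\subsection{Assumptions and results}

The state space $\Omega$ is a connected smooth $N$-manifold without boundary, such as a connected open subset of $\R^N$. The data are a stationary random process $x(t)$, $t\in\R$, with continuously differentiable paths. Let $\mu$ and $\rho$ be the distributions of $x$ and $(x,\dot x)$, and put
\begin{equation}
b(x)=\langle\dot x\rangle_x,\qquad
C_{kl}(x)=\langle(\dot x_k-b_k)(\dot x_l-b_l)\rangle_x ,
\end{equation}
where the bracket is the conditional mean given $x$. We make three assumptions.
\begin{itemize}
\item[(A1)] $\mu$ has a smooth positive density, and $b$ and $C$ are finite and smooth.
\item[(A2)] Almost every integral curve of $b$ exists for all time.
\item[(A3)] There is no \emph{pure tone}: if a bounded measurable function $F$ and a real number $\omega$ satisfy $F(x(t))=e^{i\omega t}F(x(0))$ almost surely for each $t$, then $F$ is constant almost everywhere.
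\end{itemize}
Stationarity gives $\int df(b)\,d\mu=0$ for compactly supported smooth $f$. Thus $\dv b=0$, where all divergences are taken with respect to $\mu$. Assumption (A2) is automatic if $\Omega$ is compact or $b=0$. It also holds if $\Omega=\R^N$ and $\E|\dot x|<\infty$, because invariance of $\mu$ then gives the integral curves finite mean length on bounded time intervals. Assumption (A3) holds for every weakly mixing process.

We consider two kinds of separation. Each is a diffeomorphism $s:\Omega\to A_1\times\cdots\times A_r$. It is a \emph{full separation} if (\ref{fact}) holds. It is a \emph{second-order separation} if, in the $s$ coordinates,
\begin{equation}\label{second}
\mu=\prod_a\mu_a,\qquad b=\sum_a b_a(s_{(a)}),\qquad C=\bigoplus_a C_a(s_{(a)}).
\end{equation}
Every full separation is a second-order separation.

The following terms refer to whichever kind has been fixed. Two systems are \emph{isomorphic} if a diffeomorphism matches their distributions $\rho$ (for the full kind) or their triples $(\mu,b,C)$ (for the second-order kind). A system of positive dimension is \emph{irreducible} if it has no separation into two parts of positive dimension. By counting dimensions, a separation into irreducible subsystems always exists. We call it \emph{unique} if every separation is obtained by grouping its subsystems and changing coordinates within the groups.

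A system is \emph{linear Gaussian} if it has global coordinates $z\in\R^n$ in which $\mu$ is a centered Gaussian, $b$ is linear, and $C$ is constant. For the full kind, $(z,\dot z)$ must also be jointly Gaussian. A velocity distribution \emph{contains a Gaussian plane} if, after centering and a linear change of coordinates, its first two components are independent standard Gaussians that are independent of the other components.

A \emph{winding symmetry} is a smooth flow $\gamma_\tau$ preserving $\mu$, $b$, and $C$, together with a continuous function $u$ such that $|u|=1$ and $u\circ\gamma_\tau=e^{i\tau}u$. We will sometimes assume:
\begin{itemize}
\item[(A4)] There is no two-part separation in which both parts have a winding symmetry.
\end{itemize}
This holds whenever $\Omega$ is simply connected. Indeed, the subsystems are then simply connected, so $u=e^{i\theta}$ with $\theta$ continuous and real. The resulting identity $\theta\circ\gamma_\tau=\theta+\tau$ is incompatible with an invariant probability measure.

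\begin{theorem}\label{main}
Assume (A1)--(A3). Fix either kind of separation, and let $\Omega=A_1\times\cdots\times A_r$ be a separation into irreducible subsystems.
\begin{itemize}
\item[(a)] If (A4) holds, the $A_a$ are determined up to order and isomorphism. Moreover, the separation is unique if and only if no two of the $A_a$ are isomorphic linear Gaussian systems.
\item[(b)] If $C$ has rank at most one at some point, the separation is unique.
\item[(c)] For the full kind, the separation is unique unless almost every local velocity distribution contains a Gaussian plane. If $C$ is positive definite everywhere, this part needs neither (A2) nor (A3).
\end{itemize}
\end{theorem}

Part (c) covers the situation of \cite{Levin16}. There, $D=\langle|w|^2ww^T\rangle_x$, where $w$ is the centered and whitened velocity. A Gaussian plane gives $D$ the repeated eigenvalue $N+2$, so it cannot occur when the eigenvalues are distinct.

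Because full separations are second-order separations, we also get a finite test for separability.

\begin{corollary}
Assume (A1)--(A3). Suppose that $C$ has rank at most one at some point, or that the second-order kind satisfies (A4) and has no two isomorphic linear Gaussian irreducible subsystems. Then $(\mu,b,C)$ determines a list of at most $2^{N-1}-1$ two-part mappings, namely the groupings of its unique second-order separation. The data have a nontrivial full separation if and only if one of these mappings satisfies (\ref{fact}).
\end{corollary}

To state the comparison on which Theorem \ref{main} rests, let $\Omega=A\times B=A'\times B'$ be two separations. Let $P$ and $Q=I-P$ be the projections of the tangent spaces onto $TA$ and $TB$. Define $P'$ and $Q'$ in the same way, and put
\[
\Xi=PP'-P'P.
\]

\begin{theorem}\label{two}
Assume (A1)--(A3), and let the two separations be of the same kind. Then at least one of the following holds.
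\begin{itemize}
\item[(i)] There is a separation $\Omega=\Gamma\times R_{11}\times R_{12}\times R_{21}\times R_{22}$ of that kind, in which factors may be single points. The subsystem $\Gamma$ is linear Gaussian and has linear separations $\Gamma=\Gamma_1\times\Gamma_2=\Gamma_1'\times\Gamma_2'$, whose four parts are mutually isomorphic. Furthermore,
\begin{equation}\label{refine}
\begin{aligned}
A&=\Gamma_1\times R_{11}\times R_{12},& B&=\Gamma_2\times R_{21}\times R_{22},\\
A'&=\Gamma_1'\times R_{11}\times R_{21},& B'&=\Gamma_2'\times R_{12}\times R_{22}.
\end{aligned}
\end{equation}
\item[(ii)] Both $A$ and $B$ have winding symmetries.
\end{itemize}
If $\Xi C=0$ at some point, then (i) holds and $\Gamma$ is a point.
\end{theorem}

We use the following conventions. Points of $A\times B$ are written $(p,q)$. A tensor field \emph{lives on} $A$ if all its indices belong to $A$ and it depends only on $p$. It \emph{splits} if it is the sum of a field living on $A$ and one living on $B$. Thus $b=b_A+b_B$ and $C=C_A+C_B$ split. If a vector field $X$ splits, the Lie derivative $L_XP$ vanishes. If a contravariant two-tensor $W$ splits, then $PW=WP^*$.

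Let $H_x=H_A(p)\oplus H_B(q)$ be the range of $C(x)$, with the inner product $(C\xi,C\eta)=\xi\cdot C\eta$. The projector of every separation restricts to an orthogonal projection of $H_x$. Finally, Fubini's theorem shows that, almost surely,
\begin{equation}\label{path}
\dot x(t)-b(x(t))\in H_{x(t)}\quad\text{for almost every }t.
\end{equation}

\subsection{Consequences of the absence of pure tones}

The first lemma is the classical Hilbert--Schmidt argument for weak mixing. The second adapts the principle that a weakly mixing extension has no nontrivial finite-rank part \cite{Furstenberg}.

\begin{lemma}\label{wm}
Let $x(t)$ satisfy (A3), and let $y(t)$ be an independent stationary process with continuous paths. Suppose that $F$ is bounded and measurable, and that $F(x(t),y(t))=e^{i\omega t}F(x(0),y(0))$ almost surely for each $t$. Then $F$ is almost everywhere a function of $y$ alone.
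\end{lemma}

\begin{IEEEproof}
The kernel $F(x(0),y(0))$ defines a Hilbert--Schmidt operator $\cK$ from the $L^2$ space of the process $y$ to that of the process $x$. It intertwines the time shifts, up to the factor $e^{i\omega t}$. Hence the compact operator $\cK\cK^*$ commutes with the shifts, and its eigenspaces with nonzero eigenvalue are spanned by eigenfunctions of the shifts. These lie in the range of $\cK$, so they are bounded functions of $x(0)$. By (A3), they are constant. Since they span the closure of the range of $\cK$, the kernel does not depend on $x$.
\end{IEEEproof}

It follows that a pair of independent copies of the data satisfies (A1)--(A3). Every subsystem also satisfies them.

\begin{lemma}\label{key}
Let $\Omega=A\times B$ be a second-order separation, and let $\phi^t$ be the flow of $b_A$. Let $K$ be a smooth tensor field with $L_bK=0$ and with all indices in $A$, so that $K(p,q)$ belongs to a tensor space $E_p$ over $T_pA$. Let $Z_p\subset E_p$ be a measurable, $\phi^t$-invariant family of subspaces, defined along the complete orbits. Suppose that $\partial_vK(p,q)\in Z_p$ for all $v\in H_B(q)$. Then $K(p,q)-K(p,\tilde q)\in Z_p$ for almost all $(p,q,\tilde q)$.
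\end{lemma}

\begin{IEEEproof}
Fix $p$ with a complete orbit, and let $\kappa(t,q)\in E_p$ be the pullback of $K(\phi^tp,q)$ by $\phi^t$. The equation $L_bK=0$ becomes $\partial_t\kappa+\partial_{b_B}\kappa=0$. Along a path $q(t)$ of subsystem $B$, (\ref{path}) therefore gives $\frac{d}{dt}\kappa(t,q(t))\in Z_p$ for almost every $t$. Thus $\kappa(t,q(t))$ is constant modulo $Z_p$.

Put $n=\dim E_p+2$, and consider the space of linear relations
\[
\mathcal R(p,q_1,\ldots,q_n)=\Bigl\{c\in\R^n:\ \sum_i c_iK(p,q_i)\in Z_p\Bigr\}.
\]
Draw $p$ from $\mu_A$, and independently draw $n$ copies $q_i(t)$ of the process $q(t)$. The process $\phi^tp$ is stationary, and $\mathcal R(\phi^tp,q_1(t),\ldots,q_n(t))$ is constant in time. Apply Lemma \ref{wm} to the entries of the orthogonal projection onto $\mathcal R$, once for each $q_i$. It follows that $\mathcal R$ is almost everywhere a function of $p$ alone. Consequently, it is invariant under permutations of the coordinates of $\R^n$.

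Since $\dim\mathcal R\ge2$, it contains a vector with two unequal entries. Subtracting the vector with those entries exchanged, and then permuting, gives $(1,-1,0,\ldots,0)\in\mathcal R$.
\end{IEEEproof}

\begin{lemma}\label{block}
Let $T$ be a polynomial in the projectors of finitely many second-order separations. For every second-order separation $\Omega=A\times B$, the restriction of $PTP$ to $H_A(p)$ does not depend on $q$.
\end{lemma}

\begin{IEEEproof}
Put $K=PTP$. Let $W$ be a smooth positive semidefinite contravariant two-tensor, defined on an open set, which splits there for all the separations involved. We first show that
\begin{equation}\label{local}
(\partial_vK)\,W_A=0\qquad\text{for }v\in\operatorname{range}W_B .
\end{equation}
Each separation writes the cotangent bundle $T^*\Omega$ as a product, and it writes the Hamiltonian $\frac12\xi\cdot W\xi$ as a sum. The local Hamiltonian flow therefore preserves the corresponding projector on the tangent spaces of $T^*\Omega$. Replace each projector in the polynomial $PTP$ by this lifted projector. The result is a flow-invariant endomorphism $\hat K$ of the tangent spaces of $T^*A$, which projects to $K$.

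Follow the trajectory starting at $(p,q)$ with covector $(0,\eta)$. Its $A$ part is at rest, while $q(\tau)$ has initial velocity $W_B\eta$. On $T_{(p,0)}T^*A=T_pA\oplus T_p^*A$, the linearized flow is a shear. Invariance of $\hat K$ reads
\[
\begin{pmatrix}K(p,q(\tau))&0\\ *&*\end{pmatrix}
=\begin{pmatrix}I&\tau W_A\\0&I\end{pmatrix}
\begin{pmatrix}K(p,q)&0\\ S&K'\end{pmatrix}
\begin{pmatrix}I&-\tau W_A\\0&I\end{pmatrix}
\]
for some constant blocks $S$ and $K'$. The upper left entry gives $K(p,q(\tau))=K(p,q)+\tau W_AS$. The coefficient of $\tau^2$ in the upper right entry gives $W_ASW_A=0$. This proves (\ref{local}).

Next, let $C^t$ be the pullback of $C$ by the time-$t$ flow of $b$. It is defined on a dense open set and splits there for every separation. Apply (\ref{local}) to $W=C+C^t$. The range of a sum of positive semidefinite tensors is the sum of their ranges. Hence, if $p$ has a complete orbit,
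\[
(\partial_{C_B(q)\eta}K)\,C_A^t(p)=0
\]
for a dense set of $q$, and then for all $q$ by continuity. We also have $L_bK=0$, because $b$ splits for every separation. Lemma \ref{key} now applies with
\[
Z_p=\{S\in\operatorname{End}(T_pA):\ SC_A^t(p)=0\text{ for all }t\}.
\]
It gives $(K(p,q)-K(p,\tilde q))C_A(p)=0$ almost everywhere, and continuity completes the proof.
\end{IEEEproof}

\subsection{Vector fields derived from two separations}

Fix the two separations of Theorem \ref{two}, and let $\cA$ be the algebra generated by $I$, $P$, and $P'$. We use the elementary algebra of two projections \cite{Halmos}:
\begin{equation}\label{alg}
\Xi P=Q\Xi,\qquad \Xi P'=Q'\Xi .
\end{equation}
In particular, $\Xi^2$ commutes with $\cA$. On $H_x$, the operator $\Xi$ is skew-adjoint. For a vector $v\in TB$, we have $\Xi v=PP'v$. Put $\Lambda X=[X,b]$. This operation commutes with $\cA$.

\begin{lemma}\label{fields}
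There are finite-dimensional $\cA$-invariant spaces of vector fields $\fs_0\subset\fs$ with the following properties.
\begin{enumerate}
\item Every $X\in\fs$ splits for both separations, and it has no zeros unless $X=0$. The operator $\Xi$ is invertible on $\fs$.
\item Evaluation at any $x$ maps $\fs_0$ onto $\Xi H_x$, and $\fs=\sum_{k\ge0}\Lambda^k\fs_0$.
\item Every $\cA$-invariant subspace of $\fs$ has an $\cA$-invariant complement.
\item The fields in $\fs$ commute, are complete, and satisfy $L_XC=0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For $c>0$, let $\fm_c$ consist of the fields $X$ such that $\Xi^2X=-cX$ and such that $TX$ splits for both separations for every $T\in\cA$. This space is invariant under $\cA$ and $\Lambda$.

Suppose that $X\in\fm_c$ vanishes at $(p_0,q_0)$. Then $PX$ vanishes on $\{p_0\}\times B$. The field $\Xi PX=Q\Xi X$ vanishes there too. Since it lives on $B$, it vanishes everywhere. Hence $PX=0$, and likewise $QX=0$. Eigenvectors with different eigenvalues are independent, so evaluation at any point is injective on $\fm=\sum_c\fm_c$. Therefore $\dim\fm\le N$, and $\Xi$ is invertible on each $\cA$-invariant subspace of $\fm$. Define
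\[
\fs_0=\{X\in\fm:\ X(x)\in H_x\text{ for all }x\},\qquad \fs=\sum_{k\ge0}\Lambda^k\fs_0 .
\]
Property 1 follows, as does the inclusion $\fs_0(x)\subset\Xi H_x$.

For the reverse inclusion at $(p_0,q_0)$, take $v\in H_B(q_0)$ with $\Xi^2v=-cv$ and $c>0$. The vectors $\Xi v$, together with their counterparts for $v\in H_A(p_0)$, span $\Xi H_{(p_0,q_0)}$. By symmetry, it suffices to show that the field
\[
X(p,q)=\Xi(p,q_0)v\in H_A(p)
\]
belongs to $\fm_c$. By Lemma \ref{block}, the restriction of $\Xi^2$ to $H_B$ depends only on $q$, and its restriction to $H_A$ depends only on $p$. The first fact gives $\Xi^2X=-cX$ on $A\times\{q_0\}$, and the second extends this to $\Omega$.

To prove that $TX$ splits, take two independent copies of the data, with coordinates $(p,q,\tilde p,\tilde q)$. By (\ref{second}), the pair $(p,\tilde q)$ is a second-order subsystem of $\Omega\times\Omega$ that is isomorphic to $\Omega$. Let $P''$ act as $P'$ on this pair and as zero on $(q,\tilde p)$. It is the projector of a second-order separation of $\Omega\times\Omega$. Let $S$ be one of $P,Q,P',Q'$, and let $S$, $T$, and $P$ act on the first copy, and as zero on the second. At $\tilde q=q_0$, the operator $STPP''$ sends $(0,v)$ to $(STX,0)$. Apply Lemma \ref{block} on $\Omega\times\Omega$ to the separation with projector $S\oplus I$. It shows that $STX$ does not depend on the coordinate complementary to $S$. Thus $TX$ splits for both separations, which proves property 2.

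The $\cA$-module $\fs_0\cong\Xi H_x$ is completely reducible, because $P$ and $P'$ act on it by orthogonal projections. The module $\fs$ is a sum of homomorphic images of $\fs_0$. This proves property 3.

For property 4, we use the centroid argument familiar from Lie algebras. Splitting gives $[TX,Y]=T[X,Y]=[X,TY]$ for $X,Y\in\fs$ and $T\in\cA$. Hence
\[
PP'[X,Y]=[P'X,PY]=P'P[X,Y],
\]
so $[\Xi X,Y]=0$. Since $\Xi$ is invertible on $\fs$, all the fields commute. Similarly, $W=L_XC$ splits for both separations, and $L_{TX}C=TW$ for $T\in\cA$. Both $W$ and $P'W$ split, so $PP'W=P'WP^*=P'PW$. This gives $L_{\Xi X}C=0$.

Finally, suppose that the orbit of $X\in\fs$ through a point exists on some time interval. Because $X$ splits, the orbits of $PX$, $QX$, $P'X$, and $Q'X$ through that point exist on the same interval. Take $Y\in Q\fs$ and fix $q_0$. The orbit of $Y$ through $(p,q_0)$ exists on an interval about zero that is independent of $p$. The same is therefore true of $\Xi Y=PP'Y$, which lives on $A$. A field with a uniform existence time is complete. Thus the fields in $P\fs=\Xi Q\fs$ are complete. So are those in $Q\fs$, by symmetry, and so are their commuting sums.
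\end{IEEEproof}

The vector space $\fs$ now acts on $\Omega$. We write $x+X$ for the time-one flow of $X$ and call this a translation. Property 2 shows that
\begin{equation}\label{onepoint}
\Xi C=0\text{ at one point}\iff\fs=0\iff\Xi C=0\text{ everywhere}.
\end{equation}

\subsection{A normal form}

We begin with an observation. Let $\beta_x$ be a family of symmetric bilinear forms on $\fs$ or $\fs_0$, for which $P$ and $P'$ are self-adjoint. Suppose that $\beta_x(PX,PY)$ depends only on $p$ and that $\beta_x(QX,QY)$ depends only on $q$. Then $\beta_x$ is independent of $x$. Indeed, $\Xi$ is skew-adjoint, so
\begin{equation}\label{const}
\beta_x(PX,PY)=-\beta_x(Q\Xi X,Q\Xi^{-1}Y),
\end{equation}
and the two sides depend on different variables.

\emph{The density.} For $X\in\fs$, put $f_X=-\dv X$ and $\beta(X,Y)=df_X(Y)$. This form is symmetric, because $[X,Y]=0$. The function $f_{PX}$ depends only on $p$, and $f_{QX}$ depends only on $q$. Hence $df_{PX}=df_X\circ P$, and the same holds for $P'$. By the observation, $\beta$ is constant.

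It follows that the pullback of $\mu$ by the translation $X$ is
\begin{equation}\label{tilt}
e^{-f_X-\beta(X,X)/2}\,\mu .
\end{equation}
Replacing $X$ by $\tau X$ and integrating shows that $f_X$ has mean zero and variance $\beta(X,X)$. Thus $\beta$ is positive semidefinite, and its kernel is the $\cA$-invariant space
\[
\ft=\{X\in\fs:\ \dv X=0\}.
\]
Choose an $\cA$-invariant complement $\fg$ of $\ft$, and write $X=X_\fg+X_\ft$. Define $z:\Omega\to\fg$ by $\beta(z(x),X)=f_X(x)$ for all $X\in\fs$. Then
\[
z(x+X)=z(x)+X_\fg .
\]
The functions $Pz$, $Qz$, $P'z$, and $Q'z$ depend only on the coordinates of $A$, $B$, $A'$, and $B'$, respectively. In particular, $dz\circ T=T\circ dz$ for $T\in\cA$.

Let $R=z^{-1}(0)$. The map $(X,y)\mapsto y+X$ identifies $\fg\times R$ with $\Omega$. In these coordinates, (\ref{tilt}) shows that $\mu$ is the product of a Gaussian on $\fg$, with density proportional to $e^{-\beta(z,z)/2}$, and a measure on $R$. Both separations respect this product. Specifically, $A=P\fg\times R_A$, where $R_A=\{Pz=0\}\subset A$, and similarly for the other three subsystems. Thus $R=R_A\times R_B=R_{A'}\times R_{B'}$.

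\emph{The mean velocity.} Since $\dv b=0$, we have $df_X(b)=-f_{\Lambda X}$. Differentiating along $Y\in\fs$ gives $\beta(X,\Lambda Y)=-\beta(\Lambda X,Y)$.

We claim that $\Lambda\ft=0$. For $Y\in Q\ft$, we have $\partial_Y(PP'b)=[Y,PP'b]=\Xi\Lambda Y$, and the last field lives on $A$. Therefore
\[
(PP'b)(p,q+\tau Y)=(PP'b)(p,q)+\tau\,(\Xi\Lambda Y)(p).
\]
The flow of $Y$ preserves $\mu_B$, so Poincar\'e recurrence forces $\Xi\Lambda Y=0$. Hence $\Lambda Y=0$. The same argument applies to $P\ft$.

Let $\Lambda z$ denote the vector field $x\mapsto(\Lambda z(x))(x)$, and define
\begin{equation}\label{drift}
b=\Lambda z+b_0 .
\end{equation}
Both terms split for both separations. For $X\in\fs$, the preceding identities give
\[
[X,b_0]=\Lambda X-\Lambda X_\fg=0,\qquad
df_X(b_0)=-f_{\Lambda X}-\beta(X,\Lambda z)=0 .
\]
Thus $b_0$ is translation invariant and tangent to $R$, and $[b,b_0]=0$.

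We will also need the field $U=Qb_0=b_B-\Lambda Qz$ on $B$. The field $\Lambda Qz$ is complete, because $z$ obeys a linear equation along its orbits. It commutes with $U$. If the $X_i$ form a $\beta$-orthonormal basis of $Q\fg$, its divergence is $\sum_i\beta(X_i,\Lambda X_i)-\beta(Qz,\Lambda Qz)=0$. Consequently, $U$ generates an almost everywhere defined flow $\psi^t$, $t\in\R$, that preserves $\mu_B$ and commutes with translations.

\emph{The covariance.} By (\ref{const}), the inner product of $H_x$ is constant on $\fs_0$. The nonzero eigenvalues of $\Xi^2$ on $H_x$ are its eigenvalues on $\fs_0$. Hence a fixed polynomial $\Pi$ in $\Xi^2$ restricts, on every $H_x$, to the orthogonal projection onto the kernel of $\Xi$. For an orthonormal basis $X_i$ of $\fs_0$, we obtain
\begin{equation}\label{cov}
C=C_*+C_0,\qquad C_*=\sum_iX_i\otimes X_i,\qquad C_0=\Pi C .
\end{equation}
The tensor $C_0$ is translation invariant. It is tangent to $R$, because $\Xi\,dz\,C_0=dz\,\Xi C_0=0$.

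The projectors $P$ and $P'$ commute on the range of $C_0$. Thus $C_0$ is the sum of the four positive semidefinite tensors
\[
C_{11}=PP'C_0,\quad C_{12}=PQ'C_0,\quad C_{21}=QP'C_0,\quad C_{22}=QQ'C_0 .
\]
By Lemma \ref{block}, each of them lives on both of the subsystems that contain its range. In particular, $C_{21}$ lives on $B$ and on $A'$, while $C_{22}$ lives on $B$ and on $B'$.

\begin{lemma}\label{split}
The fields $Pb_0$ and $Qb_0$ split for the separation $A'\times B'$.
\end{lemma}

\begin{IEEEproof}
Put $K=PP'b_0$. Then $L_bK=0$. The space $H_B$ is spanned by $Q\fs_0$ and the ranges of $C_{21}$ and $C_{22}$. For $Y\in Q\fs_0$, we have $\partial_YK=PP'[Y,b_0]=0$.

If $W$ lives on $B$ and $V$ is any vector field, the mixed components of $L_VW$ are
\[
(L_VW)^{ij}=-\sum_kW^{kj}\,\partial_kV^i\qquad(i\text{ in }A,\ j\text{ in }B).
\]
Thus $L_VW=0$ implies that $PV$ has zero derivative along the range of $W$. Now $L_{P'b_0}C_{22}=0$, because the two fields live on $A'$ and $B'$. Hence $K$ has zero derivative along the range of $C_{22}$. Likewise, $L_{Q'b_0}C_{21}=0$, so $K=Pb_0-PQ'b_0$ has zero derivative along the range of $C_{21}$.

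Lemma \ref{key}, with $Z_p=0$, shows that $PP'b_0$ lives on $A$. Exchanging the two separations, or the two parts of either one, changes only the sign of $\Xi$ and leaves $b_0$ unchanged. The same argument therefore shows that $P'Pb_0$ and $P'Qb_0$ live on $A'$, and that $Q'Pb_0$ and $Q'Qb_0$ live on $B'$.
\end{IEEEproof}

\subsection{Comparison of the two separations}

For full separations, we need a variant of the uniqueness argument for linear independent subspace analysis \cite{Gutch}. It uses the theorem of Ghurye and Olkin \cite{GO}: if $w_1,w_2$ are independent random vectors, and $M_1w_1+M_2w_2$ is independent of $M_3w_1+M_4w_2$ for invertible square matrices $M_i$, then $w_1$ and $w_2$ are Gaussian, possibly degenerate.

\begin{lemma}\label{linear}
Let $P,P'$ be projectors on a finite-dimensional space $V$, with $\Xi$ invertible. Let $w$ be a square-integrable random vector in $V$, and let $\zeta_{ij}$ be four random variables. Suppose that $(Pw,\zeta_{11},\zeta_{12})$ is independent of $(Qw,\zeta_{21},\zeta_{22})$, and that $(P'w,\zeta_{11},\zeta_{21})$ is independent of $(Q'w,\zeta_{12},\zeta_{22})$. Then $w$ is Gaussian, and $w$ and the four $\zeta_{ij}$ are mutually independent.
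\end{lemma}

\begin{IEEEproof}
The $\zeta_{ij}$ are clearly mutually independent. By (\ref{alg}), the ranges of $P,Q,P',Q'$ all have half the dimension of $V$. An unprimed range meets a primed range only at zero, because $\Xi$ annihilates their intersection. The Ghurye--Olkin theorem therefore applies to $Pw$ and $Qw$, conditionally on $\zeta=(\zeta_{ij})$. The conditional law of $w$ is Gaussian, with some mean $m(\zeta)$ and covariance $\Sigma(\zeta)$. It remains to show that these are constant.

We may assume that $\E w=0$. Then $\E[w|\zeta_{11}]\in PV\cap P'V=0$, and similarly for the other $\zeta_{ij}$. Hence
\[
Pm=\E[w|\zeta_{11},\zeta_{12}]=\E[P'w|\zeta_{11}]+\E[Q'w|\zeta_{12}]=0 .
\]
In the same way, $Qm=0$.

Conditional independence gives $P\Sigma=\Sigma P^*$ and $P'\Sigma=\Sigma P'^*$. It follows that $\Xi\Sigma=-\Sigma\Xi^*$, and then that $\Xi(P\Sigma)=-(Q\Sigma)\Xi^*$. The left side depends only on $(\zeta_{11},\zeta_{12})$, and the right side depends only on $(\zeta_{21},\zeta_{22})$. Both are constant, so $\Sigma$ is constant.
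\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{two}]
Let $x*\tilde x$ be the point with the $A'$ coordinate of $x$ and the $B'$ coordinate of $\tilde x$. Encoding a product by such an operation is a standard device in refinement theory \cite{CJT}. Fix $p,\tilde p\in R_A$, and define
\[
G(q,\tilde q)=\text{the $A$ coordinate of }(p,q)*(\tilde p,\tilde q).
\]
This map has three properties:
\begin{align}
dG(U,U)&=0,\label{G1}\\
G(q+Y,\tilde q+\tilde Y)&=G(q,\tilde q)+\Xi(Y-\tilde Y)\qquad(Y,\tilde Y\in Q\fs),\label{G2}\\
dG(v,\tilde v)&=0\qquad(v,\tilde v\text{ in the ranges of }QC_0).\label{G3}
\end{align}
For (\ref{G1}), Lemma \ref{split} shows that $*$ carries $(U,U)$ to $U$, which is tangent to $B$. For (\ref{G2}), the point $x*\tilde x$ is translated by $P'Y+Q'\tilde Y$, whose $A$ part is $\Xi(Y-\tilde Y)$. For (\ref{G3}), consider the first argument. The operation $*$ annihilates the range of $C_{22}$. Since $C_{21}$ lives on $A'$, it carries the range of $C_{21}$ to the range of $C_{21}$ at the new point, which is tangent to $B$. The second argument is treated in the same way.

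Let $g=G-Pz(G)$ be the projection of $G$ to $R_A$. It satisfies (\ref{G1}) and (\ref{G3}). By (\ref{G2}), it is invariant under $Q\fg$ in each argument and under simultaneous translation of both arguments by $Q\ft$. By (\ref{path}), (\ref{drift}), and (\ref{cov}), almost every path of subsystem $B$ satisfies
\begin{equation}\label{qdot}
\dot q=U+Y(t)+v(t)
\end{equation}
for almost every $t$. Here $Y(t)\in Q\fs$ is measurable and locally bounded, and $v(t)$ lies in the range of $QC_0$.

\emph{Case 1: $\ft=0$.} For two independent paths, $g(q(t),\tilde q(t))$ is constant in time. Apply Lemma \ref{wm} in each argument to bounded smooth functions of $g$. Together with continuity, it shows that $g$ is constant.

The set $R$ is closed under $*$, so $g=G$ on $R_B\times R_B$. Thus, on $R$, the $A$ coordinate of $x*\tilde x$ depends only on the $A$ coordinates of $x$ and $\tilde x$. The same holds for $B$. Consequently, $*$ is the product of a smooth operation on $R_A$ and one on $R_B$. Each inherits the identities
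\begin{equation}\label{band}
x*x=x,\qquad(x*y)*w=x*w=x*(y*w).
\end{equation}
Fix $p_0\in R_A$, and put $R_{11}=R_A*p_0$ and $R_{12}=p_0*R_A$. These are submanifolds, being the images of smooth retractions of a connected manifold. By (\ref{band}), the map $p\mapsto(p*p_0,p_0*p)$ is a diffeomorphism from $R_A$ to $R_{11}\times R_{12}$, with inverse $*$. Similarly, $R_B=R_{21}\times R_{22}$. In these coordinates, $*$ takes $R_{11}$ and $R_{21}$ from its first argument and the other two factors from its second. Hence $R_{A'}=R_{11}\times R_{21}$ and $R_{B'}=R_{12}\times R_{22}$.

Put $\Gamma=\fg$, with parts $P\fg,Q\fg,P'\fg,Q'\fg$. This gives (\ref{refine}). The normal form shows that $\Gamma\times R$ is a second-order separation, with Gaussian density, mean velocity $\Lambda z$, and covariance $C_*$ on $\Gamma$. On $R$, the identities (\ref{second}) for the two pairings of the $R_{ij}$ imply (\ref{second}) for all four factors. If the given separations are full, apply Lemma \ref{linear} to $w=(z,\dot z)$, taking $\zeta_{ij}$ to be the state and velocity of $R_{ij}$. It shows that the five-part separation is full and that $(z,\dot z)$ is Gaussian.

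It remains to compare the four parts of $\Gamma$. With respect to $\beta$, the operators $P$ and $P'$ are orthogonal projections that commute with $\Lambda$ and $C_*$. The operator $J=P+P'-I$ is invertible, because $\Xi=(P-P')J$, and it satisfies $JP=P'J$. The orthogonal factors in the polar decompositions of $\Xi$ and $J$ also commute with $\Lambda$ and $C_*$. The first carries $P\fg$ to $Q\fg$ and $P'\fg$ to $Q'\fg$. The second carries $P\fg$ to $P'\fg$. They are the required isomorphisms, so (i) holds. In view of (\ref{onepoint}), this case also proves the last sentence of the theorem.

\emph{Case 2: $\ft\ne0$.} Since $\Xi$ exchanges $P\ft$ and $Q\ft$, both are nonzero. Take $\tilde p=p$. Then $g(q+Y,q)=p+\Xi Y$ for $Y\in Q\ft$, and this differs from $p$ for small $Y\ne0$. We can therefore choose a compactly supported smooth real function $\chi$ on $R_A$ such that $k=\chi\circ g$ is not invariant under $Q\ft$ in its first argument.

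The abelian group $\R\times Q\ft$ acts on $(B,\mu_B)$ by the measure-preserving maps $q\mapsto\psi^tq+Y$. The kernel $k$ is invariant under the simultaneous action on both arguments. Its Hilbert--Schmidt operator $\cK$ commutes with the group, so $(\ker\cK)^\perp$ has an orthonormal basis of joint eigenfunctions $h$. If all their characters were trivial on $Q\ft$, then $k$ would be invariant under $Q\ft$ in its first argument. Choose $h$ with a character that is nontrivial on $Q\ft$, and put
\[
u(q)=\int k(q,\tilde q)\,h(\tilde q)\,\mu_B(d\tilde q).
\]
This function is continuous and not identically zero, and it transforms by the same character.

Given a path satisfying (\ref{qdot}), let $\Theta(t)=\int_0^tY(\tau)_\ft\,d\tau$. For almost every $\tilde q$, the locally Lipschitz function
\[
t\longmapsto k\bigl(q(t),\psi^t\tilde q+\Theta(t)\bigr)
\]
has zero derivative almost everywhere, by the invariance properties of $g$. Changing variables in the integral for $u$ gives $|u(q(t))|=|u(q(0))|$. By (A3) and continuity, $|u|$ is constant, and we normalize it to one.

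Choose $Y\in Q\ft$ with $u(q+\tau Y)=e^{i\tau}u(q)$. Its flow preserves $\mu_B$, $b_B$, and $C_B$, because $\dv Y=0$, $\Lambda Y=0$, and $L_YC=0$. It is a winding symmetry of $B$. The same argument applies to $A$, so (ii) holds.
\end{IEEEproof}

\subsection{Uniqueness of the irreducible subsystems}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Let $P_a$ be the projector of $A_a$, and let $A'\times B'$ be any two-part separation. Compare it with the separation of $A_a$ from the remaining subsystems. If alternative (i) holds with $\Gamma$ a point, irreducibility of $A_a$ gives $P'P_a=0$ or $P'P_a=P_a$. If this happens for every $a$, then $P'$ is a sum of some of the $P_a$. Because the factors are connected, $A'\times B'$ is then a grouping of the $A_a$. For a separation with more parts, we compare each part with its complement. Thus uniqueness holds whenever all comparisons give (i) with $\Gamma$ a point.

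(b) A skew-adjoint operator on a space of dimension at most one is zero. Hence $\Xi C=0$ at the given point, and the last sentence of Theorem \ref{two} applies.

(c) If uniqueness fails, some comparison has $\fs\ne0$. Then $\Xi H_x$ has dimension at least two at every point. Given $x$, decompose $\dot x-b(x)$ into its component $w\in\Xi H_x$ and its components $\zeta_{ij}$ in the ranges of the $C_{ij}$. For almost every $x$, Lemma \ref{linear} shows that $w$ is Gaussian and independent of the others. Its covariance is nondegenerate on $\Xi H_x$, so there is a Gaussian plane.

Suppose now that $C$ is positive definite everywhere. Lemma \ref{block} then follows directly from (\ref{local}) with $W=C$, and Lemma \ref{fields} follows as before. When $\fs=0$, the field $K$ in Lemma \ref{split} and the map $G$ have zero derivatives along all of $TB$. They are therefore constant in the $B$ variables. No use of (A2) or (A3) remains.

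(a) Assumption (A4) excludes alternative (ii). It is inherited by subsystems, since a winding symmetry of a factor extends to a product. Put
\[
F_{11}=\Gamma_1\times R_{11},\quad F_{12}=R_{12},\quad F_{21}=R_{21},\quad F_{22}=\Gamma_2\times R_{22}.
\]
Alternative (i) gives
\[
A\cong F_{11}\times F_{12},\quad B\cong F_{21}\times F_{22},\quad
A'\cong F_{11}\times F_{21},\quad B'\cong F_{12}\times F_{22}.
\]
We claim that, if $A'$ is irreducible, then $A'\cong A_a$ and $B'\cong\prod_{c\ne a}A_c$ for some $a$. This is clear for $r=1$. For $r>1$, take $A=A_1$. If $F_{11}$ is not a point, then $F_{12}$ and $F_{21}$ are points, and $a=1$ works. Otherwise, $B\cong A'\times F_{22}$ and $B'\cong A_1\times F_{22}$, and the claim follows by induction applied to $B$. Repeated use of the claim shows that the irreducible subsystems are determined up to order and isomorphism.

If uniqueness fails, some comparison with $A=A_a$ has nontrivial $\Gamma$. Irreducibility gives $A_a=\Gamma_1$, so $A_a$ is linear Gaussian. The product of the other subsystems has the factor $\Gamma_2\cong A_a$. By the claim, $A_c\cong A_a$ for some $c\ne a$.

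Conversely, two isomorphic linear Gaussian subsystems have coordinates $z_1,z_2$ with identical statistics of the chosen kind. Replacing these by $(z_1+z_2)/\sqrt2$ and $(z_1-z_2)/\sqrt2$ gives a separation that is not a grouping of the original one.
\end{IEEEproof}

\subsection{Deterministic data on an attractor}

A dissipative chaotic system usually has no state density. The deterministic part of the argument does not need one.

\begin{theorem}\label{attractor}
Let $\dot x=b(x)$, where $b$ is smooth. Let $\mu$ be an invariant probability measure with compact support $\Omega_0$, and assume (A3). If $\Omega=A\times B=A'\times B'$ are two full separations, then $\Omega_0$ is homeomorphic to a product $R_{11}\times R_{12}\times R_{21}\times R_{22}$ with mutually independent coordinates. On $\Omega_0$, the two separations are the groupings (\ref{refine}), with $\Gamma$ a point.
\end{theorem}

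\begin{IEEEproof}
The set $\Omega_0$ is a product in both separations. Fix $(p_0,q_0)\in\Omega_0$. Independence and continuity show that $b=b_A+b_B$ on $\Omega_0$, where $b_A(p)=Pb(p,q_0)$ and $b_B(q)=Qb(p_0,q)$. Similarly, $b=b_{A'}+b_{B'}$ there.

The flow of $b_B$ preserves $\Omega_0$ and commutes on it with the flow of $b_{A'}+b_{B'}$. Differentiating this relation along $b_B$ shows that $K=P'b_B$ is transported along trajectories by the differential of the flow of $b_{A'}$. The linear-relation argument of Lemma \ref{key} applies with $Z_p=0$, and it uses no density. Hence $K$ is independent of the $B'$ coordinate on $\Omega_0$. Likewise, $Q'b_B$ is independent of the $A'$ coordinate.

Thus $b_B$ agrees on $\Omega_0$ with a smooth field that splits for $A'\times B'$. By uniqueness of integral curves, its flow commutes with $*$ on $\Omega_0$. The map $G$ is therefore constant along pairs of paths of $B$, and Lemma \ref{wm} makes it constant on the support. The same holds with $A$ and $B$ exchanged. The construction following (\ref{band}) now gives the homeomorphism. Independence for both pairings implies mutual independence of the four coordinates.
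\end{IEEEproof}

\section{Examples}

\subsection{Sensors that respond to derivatives}

Let $y_1(t),\ldots,y_r(t)$ be independent stationary scalar signals with $k\ge2$ continuous derivatives. Suppose that the measurements are a diffeomorphic mixture of the variables
\[
s_{(a)}=\bigl(y_a,\dot y_a,\ldots,y_a^{(k-1)}\bigr)\in\R^k .
\]
Assume (A1), (A3), and $\E|\dot s|<\infty$. Assume also that $y_a^{(k)}$ has positive conditional variance at every state. Then $C$ has rank $r$ in a space of dimension $kr$, so the velocities cannot be whitened anywhere.

Each source is irreducible. To see this, note that its space $H$ is the line spanned by $\partial_k$. In any separation of the source, that line lies in one factor, say $TA$. Brackets with $b$ preserve $TA$, and they successively produce $\partial_{k-1},\ldots,\partial_1$, modulo the fields already obtained. Thus $TA$ is the whole tangent space. Theorem \ref{main}(a) shows that the sources are uniquely separable if and only if no two of them are isomorphic linear Gaussian systems.

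\subsection{Chaotic sources}

The geodesic flow on the unit tangent bundle of a closed, connected, negatively curved surface is mixing and preserves a smooth volume \cite{Anosov}. It is irreducible. Otherwise, one of its subsystems would be one-dimensional, and a complete one-dimensional flow preserving a smooth positive probability density has a pure tone. Theorem \ref{main}(b) therefore shows that any diffeomorphic mixture of finitely many such flows is uniquely separable, even if the flows are identical. Here $C=0$. Theorem \ref{attractor} applies in the same manner to mixtures of independent Lorenz systems, whose physical measures are mixing \cite{LMP}, and it gives a common refinement of any two full separations into two parts.

Assumption (A3) cannot be omitted. For the motion $\dot x=(1,\sqrt2)$ on the torus $\mathbb T^2=\R^2/\mathbb Z^2$, with uniform $\mu$, every matrix in $GL_2(\mathbb Z)$ defines a separation.

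\subsection{Data with an ambiguous number of subsystems}

Assumption (A4) cannot be omitted from Theorem \ref{main}(a). The following example uses the classical parity obstruction to diagonalizing an integral quadratic form. Put
\[
\sigma=\sqrt2-1,\qquad e=\begin{pmatrix}\sqrt2\\1\end{pmatrix},\qquad
S=\begin{pmatrix}-1&2\\1&-1\end{pmatrix},
\]
so that $Se=\sigma e$. Let $w_1,w_2,w_3$ be independent centered stationary Ornstein--Uhlenbeck processes with variances $\sigma$, $\sigma$, and $1-2\sigma$. Define three sources on $\mathbb T^2$ by
\[
\dot s_{(a)}=w_a(t)\,e,
\]
with independent uniform initial states that are independent of the $w_a$.

Here $b=0$ and $C$ is constant. Distinct characters of $\mathbb T^6$ are uncorrelated at all time lags. Since $e$ has irrational slope, the autocorrelation of each nonconstant character tends to zero. Thus (A1)--(A3) hold. Each source is irreducible, because its line field $H$ has dense integral curves, and in any separation these must lie in the closed fibers of one factor.

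Now apply the torus automorphism
\[
s'_{(1)}=s_{(1)}+s_{(2)}+s_{(3)},\qquad
s'_{(2)}=\bigl(s_{(1)}-Ss'_{(1)},\ s_{(2)}-Ss'_{(1)}\bigr).
\]
The sum $w=w_1+w_2+w_3$ has variance one and is uncorrelated with $w_1-\sigma w$ and $w_2-\sigma w$. These variables are jointly Gaussian and independent of the uniform state. Hence $s'$ is a full separation into subsystems of dimensions two and four. The first is irreducible, as above. In the second, the two velocity amplitudes have covariance
\[
\sigma^2\Sigma,\qquad\Sigma=\begin{pmatrix}\sqrt2&-1\\-1&\sqrt2\end{pmatrix}.
\]

Suppose that this four-dimensional subsystem had a nontrivial second-order separation $A\times B$. The integral surfaces of $H$ are dense Euclidean planes, so neither $H_A$ nor $H_B$ can vanish. Local unit vector fields spanning $H_A$ and $H_B$ are orthogonal, and they commute because they live on different factors. Commuting orthonormal fields on a Euclidean plane are constant. By density, $H_A$ and $H_B$ are constant lines on $\mathbb T^4$.

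Their closures are subtori that together generate $\mathbb T^4$, and whose cosets lie in the respective fibers. Counting dimensions shows that these cosets are the fibers. Thus $\mathbb T^4$ is the direct sum of the two subtori, and $P$ is an integer matrix. In the basis $(e,0),(0,e)$ of $H$, its restriction has entries $P_{ij}\in\mathbb Z[\sqrt2]$ and trace one. Symmetry of $P\Sigma$ now gives
\[
1=2P_{11}+\sqrt2\,(P_{21}-P_{12}).
\]
This is impossible, because $1$ is not divisible by $\sqrt2$ in $\mathbb Z[\sqrt2]$. The same data therefore consist of three irreducible subsystems in one coordinate system and of two in another.

\section{Conclusion}

This paper has extended the uniqueness theory of separation in state--velocity space to local velocity covariances of arbitrary rank. Under (A1)--(A3), two separations have a common refinement outside a linear Gaussian subsystem, unless both parts of a separation have winding symmetries. On a simply connected state space, repeated linear Gaussian subsystems are exactly the cases of non-uniqueness. On any connected state space, uniqueness holds if the rank of $C$ is at most one somewhere.

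We close with four remarks.
\begin{enumerate}
\item The hypotheses (A1)--(A4) are invariant under smooth changes of coordinates. Whenever uniqueness holds, observers whose measurements are diffeomorphically related find the same subsystems, even if some directions of the state space receive no random forcing.
\item In \cite{Levin16}, the candidate mappings are built from statistics computed separately near each point. No such local construction can exist in the generality considered here. If $C=0$, $N\ge2$, and $b(x)\ne0$, there are coordinates near $x$ in which $b=\partial_1$ and $\mu$ is Lebesgue measure. All these systems look alike locally, and their subsystems are determined by global behavior. Efficient estimation of those subsystems from a finite record is not addressed here.
\item Continuous time is essential in the deterministic case. If $F$ is a hyperbolic automorphism of $\mathbb T^2$, then $F\times F$ is mixing, but it commutes with $(p,q)\mapsto(p+q,q)$ and so has more than one separation. For a flow, each subsystem can be advanced separately by arbitrarily small times, and Lemma \ref{key} can be applied to the vector field that does this.
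\item Theorem \ref{two} does not classify the separations that arise under alternative (ii). The last example shows that such a classification would involve the arithmetic of quadratic forms.
\end{enumerate}

\end{document}
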